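# A Short Proof That One-Step Look-Ahead Is Optimal in Two-Dose Trials with Homogeneous Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delshad and Khademi (2022) showed that a one-step look-ahead policy minimizes the expected posterior variance of the target dose in a trial with two doses, homogeneous patients, independent normal priors, and normal responses of known variance. In their two-dose analysis, the higher dose is the target when $L\theta_2>\theta_1$, where $\theta_1,\theta_2$ are the mean responses and $0<L\le1$. We prove this result from one variance identity and the merging of two sorted lists. The identity applies directly to adaptive policies, so no dynamic programming is needed. The argument also identifies all optimal policies and their limiting sampling ratio, in which we correct a factor of $L$. Finally, we show that optimality can fail if the lower dose is instead declared the target whenever both means are negative, as in the general model of that paper.

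**Keywords:** adaptive dose-finding • one-step look-ahead policy • Gaussian posteriors • law of total variance

## 1. Introduction

### 1.1. Research Motivation

Optimal patient allocation in a Bayesian dose-finding trial is usually out of computational reach, which makes exact guarantees for simple policies valuable. Delshad and Khademi (2022), henceforth DK, proposed the Dose-finding One-step Look-ahead (DOL) policy, which treats each patient as the last. Their main theoretical result, Proposition 4, states that DOL is optimal for two doses and homogeneous patients under independent normal beliefs.

In this setting, the target depends on the sign of the contrast $D=L\theta_2-\theta_1$. It is easy to see that greedy sampling minimizes the posterior variance of $D$. However, the objective is the posterior variance of the target, which also depends on the posterior mean of $D$. The difficulty is to show that a policy gains nothing by reacting to that mean.

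### 1.2. Proposed Framework

Let $w$ be the smallest attainable terminal variance of $D$, and suppose that a policy ends with the posterior $\mathcal N(m,v)$. Both $m$ and $v$ may be random. We move the excess variance into the mean by setting
$$M=m+\sqrt{v-w}\,\xi,$$
where $\xi$ is an independent standard normal variable. Adding independent $\mathcal N(0,w)$ noise to $M$ recovers the prior law of $D$. Hence *the law of $M$ is the same under every policy*. The law of total variance then splits the cost into a constant and a nonnegative remainder, which vanishes exactly when $v=w$ almost surely.

### 1.3. Proof Properties and Distinction

First, the proof has no separate step for adaptivity. The earlier arguments discussed in Section 2 compare fixed designs and then extend the comparison to adaptive policies, by induction on the budget or by a dynamic comparison of experiments. Here, one calculation at the end of the trial covers all policies.

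Second, the proof is elementary. Beyond normal updating, it uses only uniqueness of characteristic functions and the law of total variance. It needs no value function, no transition law for the posterior mean, and no theorem on comparison of experiments.

Third, the same calculation gives the closed form of DOL and a necessary and sufficient condition for optimality.

### 1.4. Paper Structure

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results. Section 5 examines the definition of the target when both means are negative, and Section 6 concludes. Proofs are in Appendix A. The whole proof of the main result is in A.1 and A.2.

## 2. Related Literature

Two lines of work bear on this note: (i) optimality of myopic sampling and (ii) comparison of Gaussian experiments.

Frazier et al. (2008) proved that the knowledge-gradient policy is optimal for selecting the better of two independent normal alternatives. Liang et al. (2018, Theorem 2) proved optimality of myopic sampling in separable Gaussian environments, for general decision problems about a scalar state. Their theorem already implies the optimality result considered here, because the variance of the target is a Bayes risk under squared loss. Their proof uses a dynamic Blackwell lemma (their Lemma 3), which also covers intertemporal decisions that we do not treat. Liang et al. (2022) developed a continuous-time counterpart.

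The shortest earlier argument known to us is in the proof of Lemma 17 of Komiyama (2022), for simple regret with two unit-variance arms. It computes the law of the terminal posterior mean under a fixed allocation, ranks fixed allocations by their variance, and solves the resulting integer problem. It then excludes adaptive improvements by induction on the remaining budget. Our proof keeps the integer problem, an instance of classical marginal allocation (Fox 1966), and replaces the other three steps with Proposition 1. We were unable to consult the part of DK's online appendix that proves their Proposition 4, so we make no line-by-line comparison with it.

In the second line of work, Hansen and Torgersen (1974) compared linear normal experiments, and Greenshtein (1996) compared sequential experiments. Closest to our calculation, Kolchinsky (2026, Section S1.1) divides characteristic functions to compare channels whose posteriors are Gaussian with fixed covariances. Adding independent noise to turn a random conditional variance into a constant is a familiar device in martingale central limit theory (e.g., Bolthausen 1982). Neither device is ours. Our contribution is to combine them so that the random posterior variance of an adaptive trial needs no separate treatment.

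## 3. Problem Formulation

There are two doses, indexed by $z\in\{1,2\}$ in increasing order, and $N$ patients. The mean responses $\theta_z\sim\mathcal N(\mu_z^0,\Sigma_z^0)$ are independent. We assume that at least one prior variance is positive, since otherwise every policy has zero cost. A patient given dose $z$ has response $\theta_z$ plus independent $\mathcal N(0,\sigma_z^2)$ noise, where $\sigma_z>0$ is known. A policy chooses each dose using the past observations and, possibly, an independent random seed. Let $\mathcal F^n$ be the information available after $n$ patients.

Fix $0<L\le1$ and let $D=L\theta_2-\theta_1$. The target is dose 2 if $D>0$ and dose 1 otherwise. This is the target underlying DK's two-dose formulas (their Propositions 2 and 3), and we return to it in Section 5. Up to a positive factor depending on the dose labels, the cost of a policy $\pi$ is
$$J_N(\pi)=\mathbb E_\pi\big[\operatorname{Var}(\mathbf 1\{D>0\}\mid\mathcal F^N)\big].\tag{1}$$
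At epoch $n$, DOL chooses a dose that minimizes the conditional expectation of $\operatorname{Var}(\mathbf 1\{D>0\}\mid\mathcal F^{n+1})$. Ties may be broken arbitrarily.

Allocation probabilities depend only on the observed history, so they cancel from Bayes' formula. Under any policy, the two means therefore remain independent and normal. After $k$ observations of dose $z$, the posterior variance of $\theta_z$ is
$$\Sigma_z(k)=\frac{\sigma_z^2\Sigma_z^0}{\sigma_z^2+k\Sigma_z^0}.$$
Thus, if $n_z$ of the first $n$ patients received dose $z$,
$$D\mid\mathcal F^n\sim\mathcal N(m_n,v_n),\qquad v_n=\Sigma_1(n_1)+L^2\Sigma_2(n_2)>0,\tag{2}$$
where $m_n=\mathbb E[D\mid\mathcal F^n]$. Put $a_1=1$ and $a_2=L$. The $k$th observation of dose $z$ lowers the variance of $D$ by
$$\Delta_z(k)=a_z^2\big[\Sigma_z(k-1)-\Sigma_z(k)\big]=\frac{(a_z\sigma_z\Sigma_z^0)^2}{\big(\sigma_z^2+(k-1)\Sigma_z^0\big)\big(\sigma_z^2+k\Sigma_z^0\big)},\tag{3}$$
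which is nonincreasing in $k\ge1$. As in DK, write $\tilde\Sigma_z^n=\Sigma_z(n_z)-\Sigma_z(n_z+1)$, and let $\Phi$ be the standard normal distribution function.

## 4. Model and Policy Analysis

The first result gives a lower bound that does not depend on how the data were collected.

**Proposition 1.** *Let $D\sim\mathcal N(m_0,v_0)$, and let $\mathcal F$ be a sigma-algebra such that $D\mid\mathcal F\sim\mathcal N(m,v)$, where $m$ and $v$ may be random. Suppose that $v\ge w$ almost surely for a constant $w\in(0,v_0]$. Then*
$$\mathbb E\big[\operatorname{Var}(\mathbf 1\{D>0\}\mid\mathcal F)\big]\ \ge\ c(m_0,v_0,w),$$
*with equality if and only if $v=w$ almost surely. Here*
$$c(m_0,v_0,w)=\mathbb E\big[\Phi(W/\sqrt w)\big(1-\Phi(W/\sqrt w)\big)\big],\qquad W\sim\mathcal N(m_0,v_0-w).$$

Applying this bound to one patient identifies DOL. Applying it to the whole trial proves optimality. Let
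$$w_N=\min\{\Sigma_1(n_1)+L^2\Sigma_2(n_2):n_1,n_2\in\mathbb Z_{\ge0},\ n_1+n_2=N\}.$$

**Proposition 2 (Main Result).** *In the two-dose model of Section 3, the following hold.*

*(i) DOL chooses dose 1 if $\tilde\Sigma_1^n>L^2\tilde\Sigma_2^n$ and dose 2 if $\tilde\Sigma_1^n<L^2\tilde\Sigma_2^n$. It is indifferent in the case of equality.*

*(ii) For every $N$ and every tie-breaking rule, DOL minimizes $J_N$ over all adaptive, possibly randomized, policies. The minimum is $c(m_0,v_0,w_N)$, and a policy attains it if and only if $v_N=w_N$ almost surely.*

Part (i) is DK's Proposition 3, and the first sentence of part (ii) is their Proposition 4. The equality condition shows that optimality depends only on the final allocation counts. It therefore determines the long-run behavior of every optimal policy.

**Corollary 1.** *In the model of Section 3, suppose that both prior variances are positive. Under DOL, or under any sequence of optimal policies indexed by $N$, the final counts satisfy*
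$$\frac{n_1}{n_2}\longrightarrow\frac{\sigma_1}{L\sigma_2}\qquad\text{almost surely as }N\to\infty.$$

DK's Corollary 3 gives the limit as $\sigma_1/(L^2\sigma_2)$. The two expressions agree at $L=1$. For $L<1$, the printed exponent needs correction, since the allocation rule asymptotically balances $\sigma_1^2/n_1^2$ against $L^2\sigma_2^2/n_2^2$.

## 5. Limitations

In their general formulation, DK define the target as the smallest dose achieving a fraction $L$ of the maximal mean response. They add the convention that the smallest dose is the target when that maximum is negative. With two doses, this definition makes dose 2 the target exactly when
$$G:=\mathbf 1\{D>0,\ \theta_2\ge0\}$$
equals one. Their two-dose formulas use $\mathbf 1\{D>0\}$, which differs from $G$ only when both means are negative. The next result shows that their optimality theorem must be read with the target of those formulas, as we have done.

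**Proposition 3.** *Replace $\mathbf 1\{D>0\}$ by $G$ in (1). For every $0<L\le1$, there is an instance with $N=2$ and positive prior and sampling variances in which neither the one-step look-ahead policy for this cost nor the rule in Proposition 2(i) is optimal.*

Like DK's theorem, Proposition 2 makes no optimality claim for correlated priors, several patient types, or more than two doses.

## 6. Conclusion

In the two-dose model of Section 3, every policy pays the same baseline cost plus a penalty for leaving excess variance in the contrast $D$. DOL collects the largest available variance reductions, so it pays no penalty. This proves its optimality and describes all other optimal policies.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

Let $\xi,\xi'$ be independent standard normal variables, independent of $\mathcal F$, and set
$$M=m+\sqrt{v-w}\,\xi,\qquad D'=M+\sqrt w\,\xi'.$$
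Given $\mathcal F$, both $D'$ and $D$ have law $\mathcal N(m,v)$. Hence they have the same unconditional law. Since $\xi'$ is independent of $M$,
$$\mathbb E[e^{itM}]\,e^{-wt^2/2}=e^{itm_0-v_0t^2/2}\qquad(t\in\mathbb R),$$
so $M\sim\mathcal N(m_0,v_0-w)$.

Let $P=\mathbb P(D'>0\mid\mathcal F,\xi)=\Phi(M/\sqrt w)$. By the law of total variance,
$$\operatorname{Var}(\mathbf 1\{D>0\}\mid\mathcal F)=\operatorname{Var}(\mathbf 1\{D'>0\}\mid\mathcal F)=\mathbb E[P(1-P)\mid\mathcal F]+\operatorname{Var}(P\mid\mathcal F).$$
The first term on the right has expectation $c(m_0,v_0,w)$. The second is zero where $v=w$. It is positive where $v>w$, because there $P$ is strictly increasing in $\xi$. ∎

### A.2. Proof of Proposition 2

(i) Fix the current state and regard it as the prior. Choosing dose $z$ leads to the nonrandom variance $v_n-a_z^2\tilde\Sigma_z^n$. Apply Proposition 1 to each choice, with $w$ the smaller of these two variances. It shows that a dose minimizes the one-step cost exactly when it maximizes $a_z^2\tilde\Sigma_z^n=\Delta_z(n_z+1)$.

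(ii) On every sample path of every policy, $v_0-v_N$ is a sum of $N$ entries from the two nonincreasing lists $(\Delta_1(k))_{k\ge1}$ and $(\Delta_2(k))_{k\ge1}$. By (i), DOL always takes the larger of the first unused entries of the two lists. It therefore collects $N$ largest entries and ends with $v_N=w_N$. Every policy has $v_N\ge w_N$, so Proposition 1 with $\mathcal F=\mathcal F^N$ and $w=w_N$ gives all the claims. ∎

### A.3. Proof of Corollary 1

By Proposition 2(ii), the final counts almost surely attain $w_N$. Moving one observation to the other dose cannot lower the variance, so
$$\Delta_1(n_1)\ge\Delta_2(n_2+1)\ \text{ if }n_1\ge1,\qquad\Delta_2(n_2)\ge\Delta_1(n_1+1)\ \text{ if }n_2\ge1.$$
Both lists are positive and tend to zero. If one count stayed bounded along a subsequence, the other would diverge and one of these inequalities would fail. Thus both counts diverge. By (3), $k^2\Delta_z(k)\to a_z^2\sigma_z^2$. The first inequality now gives $\limsup n_1/n_2\le\sigma_1/(L\sigma_2)$, and the second gives $\liminf n_1/n_2\ge\sigma_1/(L\sigma_2)$. ∎

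### A.4. Proof of Proposition 3

Let $\theta_1=LX$ and $\theta_2=Y$, where $X,Y$ are independent standard normal variables. Then $G=\mathbf 1\{Y>X^+\}$ almost surely, where $X^+=\max(X,0)$. Take $\sigma_1=L\varepsilon$ and $\sigma_2=\sigma$. Generate all potential responses in advance, using standard normal noises that do not depend on $\varepsilon$ or $\sigma$. Let $LS$ be the first response at dose 1, and let $R,R'$ be the first two responses at dose 2.

We use the following limit. For $H$ equal to either $R$ or the empty observation,
$$\operatorname{Var}(G\mid S,H)\longrightarrow\operatorname{Var}(G\mid X,H)\quad\text{almost surely as }\varepsilon\to0.\tag{4}$$
Indeed, $X$ and $Y$ remain independent given $(S,H)$. The posterior of $X$ converges weakly to the point mass at $X$, and $x\mapsto\mathbb P(Y>x^+\mid H)$ is bounded and continuous. All variances of $G$ are bounded, so we may pass to the limit in expectations.

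*Step 1: Both policies start with dose 1.* Since $\mathbb E[G\mid X]=\Phi(-X^+)$ is not constant, $\mathbb E\operatorname{Var}(G\mid X)<\operatorname{Var}G$. The posterior of $Y$ given $R$ is $\mathcal N\big(R/(1+\sigma^2),\sigma^2/(1+\sigma^2)\big)$. As $\sigma\to\infty$, it almost surely converges to the prior in total variation, so $\mathbb E\operatorname{Var}(G\mid R)\to\operatorname{Var}G$. Fix $\sigma$ large enough that
$$\mathbb E\operatorname{Var}(G\mid X)<\mathbb E\operatorname{Var}(G\mid R).$$
By (4), one-step look-ahead starts with dose 1 for all small $\varepsilon$. So does the rule in Proposition 2(i), which compares $L^2/(1+\varepsilon^2)$ with $L^2/(1+\sigma^2)$.

*Step 2: Starting with dose 1 costs at least $b:=\mathbb E\operatorname{Var}(G\mid X,R)$.* Such a policy observes dose 2 at most once. Its data are therefore determined by $X$, $R$, the noises at dose 1, and its seed. These noises and the seed are independent of $(X,Y,R)$, so the bound follows from the law of total variance.

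*Step 3: Some policy costs less than $b$.* Define
$$p_1=\mathbb E[G\mid X,R],\quad p_2=\mathbb E[G\mid R,R'],\quad q=\mathbb P(Y>0\mid R),\quad\beta=\mathbb P(R'>0\mid R).$$
We have $q>0$ and $0\le p_1\le q$. If $X<0$, $Y>0$, and $R'-Y>0$, then $G=1$ and $R'>0$. These three conditions are independent given $R$, so
$$\mathbb E[p_2\mathbf 1\{R'>0\}\mid R]=\mathbb P(G=1,R'>0\mid R)\ge q/4.$$
The Cauchy–Schwarz inequality gives $\mathbb E[p_2^2\mid R]\ge q^2/(16\beta)$. Since $\beta\to0$ as $R\to-\infty$, the event $A=\{\beta<1/16\}$, which is determined by $R$, has positive probability. On $A$,
$$\mathbb E[p_2^2\mid R]>q^2\ge\mathbb E[p_1^2\mid R].$$
Both $p_1$ and $p_2$ have conditional mean $\mathbb E[G\mid R]$. Hence $\mathbb E[p_2(1-p_2)\mid R]<\mathbb E[p_1(1-p_1)\mid R]$ on $A$.

Consider the policy that starts with dose 2, repeats it on $A$, and otherwise switches to dose 1. By (4), as $\varepsilon\to0$ its cost tends to
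$$\mathbb E\big[\mathbf 1_A\,p_2(1-p_2)+\mathbf 1_{A^c}\,p_1(1-p_1)\big]<\mathbb E[p_1(1-p_1)]=b.$$
For all sufficiently small $\varepsilon>0$, it is therefore strictly better than both policies in Step 1. ∎
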